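# One Least-Squares Test Decides Convergence of the Distributed Subgradient Method on Convex Problems with Non-identical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which networks and step sizes make the distributed projected subgradient algorithm work with non-identical constraint sets in Euclidean space. The averaging weights and delays are arbitrary, and each agent has its own step sizes, normalized to lie in $[0,1)$. The goal is to minimize a positively weighted sum of the local objectives. Consider convex problems with a nonempty bounded optimal set and with either Lipschitz objectives or bounded constraint sets. We prove that the estimates approach the optimal set on every such problem if and only if they do so in one run on one least-squares problem. Without delays, this test and a linear consensus condition are together necessary and sufficient for all bounded runs to follow the centralized projected dynamics. Under these two conditions, bounded runs approach stationary points for locally Lipschitz semialgebraic objectives on convex semialgebraic sets. No constraint qualification is needed. The test is made explicit for balanced networks with self-weights bounded below and a common step size. It is also verified for i.i.d. networks with irreducible mean and power-law step sizes. All results are asymptotic.

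## I. Introduction

In many multi-agent systems, the agents must choose a common decision while each knows only its own objective function and constraint set. The basic method for this task is the distributed subgradient algorithm [2], [3]. An agent averages the estimates it has received, takes a subgradient step, and projects onto its own set. The designer has to know which communication patterns and step sizes make this work.

Many sufficient conditions are known. Non-identical constraints are treated in [3] for a complete graph and in [5] for switching balanced graphs, in both cases when the intersection has an interior point. Compact sets and state-dependent random graphs are considered in [4], and fixed unbalanced graphs with a regularity condition on the sets in [6]. In [7] the agents also exchange subgradients. Dependent random networks are covered for unconstrained problems in [8]. On switching unbalanced graphs, the algorithm can fail even with a common constraint [9].

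Wang and Ren [1] removed the usual square summability of the step sizes. They consider networks with a common left eigenvector, bounded connectivity intervals and non-degenerate weights. Their step sizes are those of the centralized method [10], and they suggest that this range may be about the widest possible. This raises two questions. What is the exact class of networks and step sizes for which the algorithm works? When does the distributed algorithm actually behave like the centralized one?

The second question is delicate because no agent projects onto the true feasible set. The projected dynamics are obtained in [11] for a common constraint set. For different sets, [12] computes the projection onto the intersection on a faster time scale, while [13] assumes monotonicity and a form of linear regularity. The product formula of [14] needs no regularity, but it concerns convex functions used in a fixed cyclic order.

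In this paper we answer both questions. Our results go beyond [1] in four respects.

First, the condition is necessary and sufficient. The algorithm solves all convex problems with a nonempty bounded optimal set, and with Lipschitz objectives or bounded constraint sets, exactly when one linear recursion converges to the vector of objective weights (Theorem 1).

Second, nothing is assumed about connectivity, balance, self-loops, the size of the averaging weights, the delays, or the agreement between the agents' step sizes. In particular, a network and step sizes that handle a common constraint also handle non-identical ones.

Third, for networks without delays, we characterize when every bounded run follows the centralized projected dynamics (Theorem 2). Bounded runs then approach stationary points of nonconvex, nonsmooth, definable problems with convex constraints (Theorem 3). No constraint qualification is used. To our knowledge this is new even for a fixed graph with square summable step sizes.

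Fourth, we turn the test into an exact condition on the flow across cuts when there are no delays, the step size is common, the matrices share a left eigenvector, and the self-weights are bounded below (Theorem 4). This confirms the suggestion in [1]. We also verify the test for a class of i.i.d. unbalanced networks (Theorem 5).

The main difficulty is that arbitrarily many projections may occur while the step sizes add up to almost nothing. Without an interior point, the usual bound on their total displacement is unavailable. We show instead that every continuous function can be approximated on a ball by differences of convex functions that none of the projections increases. These functions, combined with the linear recursion, give a correction to any Lyapunov function which replaces each local objective by the global one. Correcting a Lyapunov function in this way is the idea of the perturbed test function method [15], [16].

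*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector of $\mathbb R^n$, $\mathbf 1$ for the vector of ones, and $t_+=\max\{t,0\}$. For a closed convex set $Y$, the distance, projection and normal cone are $d(\cdot,Y)$, $P_Y$ and $N_Y$. The symbol $\partial$ denotes the Clarke subdifferential, which is the usual one for a convex function.

## II. Preliminaries

### A. Graph Theory

The set of agents is $V=\{1,\dots,n\}$, with $n\ge2$. An *array* $y$ is a family $y_i(k)$, $i\in V$, $k\ge0$, of numbers or vectors. For a function $\varphi$, the array $\varphi(y)$ has entries $\varphi(y_i(k))$.

At time $k$, agent $i$ gives weight $a_{ij}(k,s)\ge0$ to the value held by agent $j$ at time $s\le k$. These weights sum to one over $(j,s)$. We write
$$(\mathcal Ay)_i(k)=\sum_{s=0}^k\sum_{j=1}^n a_{ij}(k,s)\,y_j(s).$$
The network is *delay-free* if $a_{ij}(k,s)=0$ for $s<k$. It is then described by row stochastic matrices $A(k)=(a_{ij}(k))$.

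Every delay-free network has an *absolute probability sequence* in the sense of Kolmogorov (see [17]). This is a sequence of stochastic vectors with $\pi(k)^T=\pi(k+1)^TA(k)$. One is obtained from $\frac1n\mathbf 1^TA(N)\cdots A(k)$ by letting $N\to\infty$ along a diagonal subsequence.

### B. Convex and Nonsmooth Optimization

**Lemma 1.** Let $Y$ be closed and convex and let $z\in Y$. Then $P_Y$ is non-expansive and $(y-P_Yy)^T(z-P_Yy)\le0$ for all $y$. Consequently, $x^+=P_Y(v-\alpha g)$ satisfies
$$\|x^+-z\|^2\le\|v-z\|^2-\|x^+-v\|^2-2\alpha g^T(x^+-z).\tag{1}$$

The first two statements are standard. Inequality (1) is the second one with $y=v-\alpha g$, after expanding the squares.

The word *definable* refers to a fixed o-minimal structure [18]. The reader may take it to mean semialgebraic. Every definable set is a finite union of connected $C^1$ manifolds.

**Lemma 2** ([19, Theorem 5.8]). Let $h$ be locally Lipschitz and definable, and let $\gamma$ be an absolutely continuous curve. For almost every $t$, we have $(h\circ\gamma)'(t)=g^T\gamma'(t)$ for all $g\in\partial h(\gamma(t))$.

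## III. Problem Statement

Fix a stochastic vector $q$ with positive entries. The agents wish to solve
$$\text{minimize}\quad f(x)=\sum_{i=1}^nq_if_i(x)\qquad\text{subject to}\quad x\in X=\bigcap_{i=1}^nX_i.\tag{2}$$
Throughout, the sets $X_i\subseteq\mathbb R^m$ are closed and convex, and $X\neq\emptyset$. The algorithm is
$$v_i(k)=(\mathcal Ax)_i(k),\qquad x_i(k+1)=P_{X_i}\big(v_i(k)-\alpha_i(k)g_i(k)\big),\tag{3}$$
where $g_i(k)\in\partial f_i(v_i(k))$ and $0\le\alpha_i(k)<1$. Any bounded nonnegative step sizes can be brought into this range by rescaling the objectives.

We call the averaging weights and step sizes together a *scheme*. A *run* is an array that satisfies (3) for all $k$ from some $k_0$ on. Its earlier values are arbitrary.

**Assumption 1.** The functions $f_i:\mathbb R^m\to\mathbb R$ are convex, and the optimal set $X^\star$ of (2) is nonempty and bounded. Either all $f_i$ are Lipschitz or all $X_i$ are bounded.

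This covers unconstrained problems and problems with compact constraints, the two cases studied in [1]. It also allows unbounded constraint sets.

Our test problem is $f_i(x)=\frac12\|x-e_i\|^2$ with $X_i=[0,1]^n$. Its solution is $q$. Starting from zero, the projections are inactive and (3) becomes
$$u_i(0)=0,\qquad u_i(k+1)=(1-\alpha_i(k))(\mathcal Au)_i(k)+\alpha_i(k)e_i.\tag{4}$$

**Condition 1.** $u_i(k)\to q$ for every $i\in V$.

The second condition is used only for delay-free networks. It also involves no projections.

**Condition 2.** If a bounded real array $y$ satisfies $|y_i(k+1)-(\mathcal Ay)_i(k)|\le\alpha_i(k)$ for all $i$ and all large $k$, then $y_i(k)-y_j(k)\to0$ for all $i,j$.

By scaling, $\alpha_i(k)$ may be replaced here by any constant multiple of it.

**Remark 1.** We measure optimality by $d(x_i(k),X^\star)$, and do not claim convergence to one point when $X^\star$ has several. The theorems of [1] are worded as convergence to a common point. However, the unconstrained proof there addresses the distance to $X^\star$. The last step of the constrained proof infers that a sequence converges because its upward increments vanish, which is not sufficient.

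## IV. Main Results

We begin with four lemmas. The first extracts from Condition 1 the analogues of vanishing and non-summable step sizes.

**Lemma 3.** Under Condition 1, the following hold.

*a)* $(\mathcal Au)_i(k)\to q$ and $\alpha_i(k)\to0$ for all $i$.

*b)* Suppose $c>0$ and a real array $w$ satisfies $(1+c\alpha_i(k))w_i(k+1)\le(\mathcal Aw)_i(k)$ for all $i$ and all large $k$. Then $\limsup_kw_i(k)\le0$ for all $i$.

*Proof:* Let $r_i(k)=1-\mathbf 1^Tu_i(k)$. Then
$$r_i(0)=1,\qquad r_i(k+1)=(1-\alpha_i(k))(\mathcal Ar)_i(k).$$
The array $r$ is positive, and it tends to zero by Condition 1.

For $j\ne i$, the $j$th coordinate of $u_i(k+1)$ is at most $1-\alpha_i(k)$. Hence $\liminf_k(1-\alpha_i(k))\ge q_j>0$, and so $(\mathcal Ar)_i(k)\to0$. Since $r$ is positive, the weight given to any fixed time $s$ tends to zero. Thus $(\mathcal Au)_i(k)\to q$. The $j$th coordinate of (4) now gives $\alpha_i(k)\to0$.

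For *b)*, let $\theta=\min\{1,c/2\}$. Choose $k_1$ such that the hypothesis and the inequality $(1+c\alpha_i(k))^{-1}\le(1-\alpha_i(k))^\theta$ hold for $k\ge k_1$. Choose $M\ge0$ with $w\le Mr^\theta$ up to time $k_1$. By induction and the concavity of $t^\theta$,
$$w_i(k+1)\le M(1-\alpha_i(k))^\theta\big((\mathcal Ar)_i(k)\big)^\theta=Mr_i(k+1)^\theta\to0.\qquad\square$$

The next lemma takes the place of a constraint qualification. Let $D\subset\mathbb R^m$ be a closed ball centered at $0$, and let $K_1,\dots,K_n$ be closed convex sets containing $0$. A closed convex set $Y$ is an *$\eta$-enlargement* of $K_i$ if $K_i\subseteq Y$ and $d(\cdot,K_i)\le\eta$ on $Y\cap D$. In particular, $K_i$ is an $\eta$-enlargement of itself.

Let $\mathcal F$ consist of the convex functions $\psi:\mathbb R^m\to\mathbb R$ for which there is $\eta>0$ such that
$$\psi(P_Yy)\le\psi(y)$$
for all $y\in D$ and all $\eta$-enlargements $Y$ of any of the $K_i$.

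**Lemma 4.** Every continuous function on $D$ is a uniform limit of differences of functions in $\mathcal F$.

*Proof:* The class $\mathcal F$ contains the constants and is closed under sums, positive multiples and maxima of two functions. Also,
$$\max\{\psi_1-\psi_2,\psi_3-\psi_4\}=\max\{\psi_1+\psi_4,\psi_3+\psi_2\}-(\psi_2+\psi_4).$$
So $\mathcal F-\mathcal F$ is a vector lattice containing the constants. By the lattice form of the Stone–Weierstrass theorem, it suffices to show that it separates the points of $D$.

Every enlargement $Y$ contains $0$, so (1) gives $\|P_Yy\|^2\le\|y\|^2-\|y-P_Yy\|^2$. Hence $P_YD\subseteq D$ and $\|\cdot\|^2\in\mathcal F$.

Fix $p\in D$, and choose $\eta>0$ such that $d(p,K_i)\ge3\eta$ whenever $p\notin K_i$. Let
$$b(x)=1-\big(1-\|x-p\|^2/\eta^2\big)_+^3.$$
This function takes values in $[0,1]$, vanishes only at $p$, and has a bounded Hessian. Take $M\ge\eta^{-2}$ so large that $\psi=b+M\|\cdot\|^2$ is convex. Let $Y$ be an $\eta$-enlargement of $K_i$ and let $y\in D$. There are three cases.

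- If $p\in K_i$, then $\|P_Yy-p\|\le\|y-p\|$, so $b(P_Yy)\le b(y)$.
- If $\|y-p\|\ge\eta$, then $b(P_Yy)\le1=b(y)$.
- Otherwise $d(y,K_i)\ge2\eta$ and $d(P_Yy,K_i)\le\eta$, so $\|y-P_Yy\|\ge\eta$. The term $M\|\cdot\|^2$ then falls by at least $1$, while $b$ rises by at most $1$.

Thus $\psi\in\mathcal F$. Hence $b\in\mathcal F-\mathcal F$, and $b$ separates $p$ from every other point. $\square$

**Remark 2.** The distinction between sets that contain $p$ and sets that force a jump is familiar from convergence proofs for products of projections [20]. The lattice argument is the classical one for differences of convex functions.

We now construct the correction. For functions $h_1,\dots,h_n$, write $\bar h=\sum_jq_jh_j$.

**Lemma 5.** Assume Condition 1. Let $D$ and $K_i$ be as above, let $h_1,\dots,h_n$ be continuous on $D$, and let $G,\epsilon>0$. There are constants $\eta,M,k_1>0$ and functions $C_{j,s}:D\to[0,M]$, with $C_{j,s}\le\epsilon$ for $s\ge k_1$, having the following property.

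Let $k\ge k_1$, and let $x_j(s)\in D$ for all $j$ and all $s\le k$. Suppose that $\|g\|\le G$, that $y=(\mathcal Ax)_i(k)-\alpha_i(k)g$ lies in $D$, and that $x_i(k+1)=P_Yy$ for an $\eta$-enlargement $Y$ of $K_i$. Then $\kappa_j(s)=C_{j,s}(x_j(s))$ satisfies
$$\kappa_i(k+1)\le(\mathcal A\kappa)_i(k)+\alpha_i(k)\big[(\bar h-h_i)(x_i(k+1))+\epsilon\big].\tag{5}$$

*Proof:* By Lemma 4, choose $\psi_j^\pm\in\mathcal F$ such that $\tilde h_j=\psi_j^+-\psi_j^-$ is within $\epsilon/4$ of $h_j$ on $D$. Adding a common constant, we may assume $\psi_j^\pm\ge1$ on $D$. Take an $\eta$ that works for all these functions. For $\delta>0$ and $\xi\in\mathbb R^n$, define
$$\Gamma(x,\xi)=\frac1{2\delta}\sum_{j=1}^n\Big[\big(\delta\psi_j^+(x)-\xi_j\big)_+^2+\big(\delta\psi_j^-(x)+\xi_j\big)_+^2\Big].$$
This function is nonnegative and jointly convex in $(x,\xi)$. It also satisfies $\Gamma(P_Yy,\xi)\le\Gamma(y,\xi)$ for $y\in D$.

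When $x\in D$ and $\|\xi\|\le\delta$, the positive parts can be dropped, so
$$\Gamma(x,\xi)=\frac\delta2\sum_j\big[\psi_j^+(x)^2+\psi_j^-(x)^2\big]-\xi^T\tilde h(x)+\frac{\|\xi\|^2}\delta.\tag{6}$$
For such $\xi$, the function $\Gamma(\cdot,\xi)$ is bounded by $L\delta$ and is $L\delta$-Lipschitz on $D$, where $L$ does not depend on $\delta$. Fix $\delta$ with $L\delta\le\epsilon$ and $L\delta G\le\epsilon/4$. Set
$$C_{j,s}(x)=\Gamma(x,u_j(s)-q),\qquad M=\max_{D\times[-1,1]^n}\Gamma.$$
Condition 1 gives $C_{j,s}\le\epsilon$ for large $s$.

Write $\alpha=\alpha_i(k)$, $v=(\mathcal Ax)_i(k)$, $x^+=x_i(k+1)$, $\xi=(\mathcal Au)_i(k)-q$ and $\xi^+=u_i(k+1)-q$. By (4),
$$\xi^+=\xi+\alpha(e_i-q-\xi).$$
Both $\xi$ and $\xi^+$ tend to zero by Lemma 3. For large $k$, the projection property, the Lipschitz bound and Jensen's inequality give, in turn,
$$\Gamma(x^+,\xi)\le\Gamma(y,\xi)\le\Gamma(v,\xi)+\frac{\alpha\epsilon}4\le(\mathcal A\kappa)_i(k)+\frac{\alpha\epsilon}4.$$
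By (6),
$$\begin{aligned}\Gamma(x^+,\xi^+)-\Gamma(x^+,\xi)&=\alpha(e_i-q-\xi)^T\Big(\frac{\xi+\xi^+}\delta-\tilde h(x^+)\Big)\\&\le\alpha\Big[(\bar h-h_i)(x^+)+\frac\epsilon2+o(1)\Big].\end{aligned}$$
The $o(1)$ term tends to zero as $k\to\infty$, uniformly in $x^+\in D$. Adding the last two inequalities proves (5), with $k_1$ independent of $x$, $g$ and $Y$. $\square$

The last lemma shows that a Lyapunov inequality only has to be checked on the average over the agents, and only on the feasible set.

**Lemma 6.** Assume Condition 1. Let a bounded array $x$ satisfy (3) for large $k$, with any bounded vectors $g_i(k)$. Let $\varphi\ge0$ and $h_1,\dots,h_n$ be continuous on $\mathbb R^m$, with $\bar h\le0$ on $X$ and $\bar h<0$ on $X\cap\{\varphi>0\}$. Suppose that, for all $i$ and all large $k$,
$$\varphi(x_i(k+1))\le(\mathcal A\varphi(x))_i(k)+\alpha_i(k)\big[h_i(x_i(k+1))+o(1)\big].\tag{7}$$
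Then $\varphi(x_i(k))\to0$ for all $i$.

*Proof:* Translate so that $0\in X$. Take $K_i=X_i$, and let $D$ contain the array and all the points that are projected. Fix $\epsilon>0$. By compactness, there is $c\in(0,1]$ with $\bar h+c\varphi\le0$ on $X\cap D\cap\{\varphi\ge\epsilon\}$. Hence the compact set
$$\{x\in D:\bar h(x)+c\varphi(x)\ge2c\epsilon\}$$
does not meet $X$. Since every $q_i$ is positive, $\sum_iq_id(\cdot,X_i)$ is bounded away from zero on this set.

Replace $h_i$ by $h_i-\rho\,d(\cdot,X_i)$. This does not affect (7), because $x_i(k+1)\in X_i$. For large $\rho$, the new functions satisfy $\bar h+c\varphi\le2c\epsilon$ on all of $D$.

Apply Lemma 5 to them with tolerance $c\epsilon$, and let $U=\varphi(x)+\kappa$. For large $k$, adding (5) and (7) gives
$$\begin{aligned}U_i(k+1)&\le(\mathcal AU)_i(k)+\alpha_i(k)\big[4c\epsilon-c\varphi(x_i(k+1))\big]\\&\le(\mathcal AU)_i(k)-c\alpha_i(k)\big[U_i(k+1)-5\epsilon\big],\end{aligned}$$
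where we used $\kappa_i(k+1)\le\epsilon$. Lemma 3 with $w=U-5\epsilon$ yields $\limsup_k\varphi(x_i(k))\le5\epsilon$. As $\epsilon$ is arbitrary, the lemma follows. $\square$

### A. Convex Case

**Theorem 1.** For any scheme, the following are equivalent.

*a)* Condition 1 holds.

*b)* For every $m$ and every problem (2) satisfying Assumption 1, every run satisfies $d(x_i(k),X^\star)\to0$ for all $i\in V$.

*Proof:* Statement *b)* implies *a)*, because (4) is a run on the test problem.

Assume *a)*. After a translation and the subtraction of constants, we have $0\in X^\star$ and $f_i(0)=0$. Abbreviate one update by $x^+=P_{X_i}(v-\alpha g)$, and put $t=\|x^+-v\|$. Let $z\in X$, and let $G$ bound the subgradients of $f_i$ on a ball containing $v$, $x^+$ and $z$. Then
$$g^T(x^+-z)\ge f_i(v)-f_i(z)-Gt\ge f_i(x^+)-f_i(z)-2Gt,$$
and (1) gives
$$\|x^+-z\|^2\le\|v-z\|^2-2\alpha\big(f_i(x^+)-f_i(z)\big)+4\alpha Gt-t^2.\tag{8}$$

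We first prove that the run is bounded. This is clear if all $X_i$ are bounded. So let all $f_i$ be $G$-Lipschitz, and view the problem at a large scale $R$.

Let $D$ be the ball of radius $2$. As $R\to\infty$, the sets $X_i/R$ decrease to the recession cone $K_i$ of $X_i$. By compactness, $d(\cdot,K_i)\to0$ uniformly on $D\cap(X_i/R)$. The $G$-Lipschitz functions $f_i(Ry)/R$ increase to a limit $f_i^\infty(y)$, uniformly on $D$.

If $0\ne y\in\bigcap_iK_i$, then $\sum_iq_if_i^\infty(y)>0$. Otherwise the whole ray through $y$ would lie in the bounded set $X^\star$. By compactness, there are $\rho,\epsilon>0$ such that the functions
$$h_i=-2f_i^\infty-\rho\,d(\cdot,K_i)$$
satisfy $\bar h(y)\le-2\epsilon$ for $\frac12\le\|y\|\le2$.

Take $\eta$, $M$, $k_1\ge k_0$ and $C_{j,s}$ from Lemma 5. Then choose $R\ge\max\{1,G,2M\}$ so large that:

- $\|x_j(s)\|\le R/2$ for all $j$ and all $s\le k_1$;
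- each $X_i/R$ is an $\eta$-enlargement of $K_i$;
- $-2f_i(Ry)/R+4G^2/R\le h_i(y)+\epsilon$ for all $i$ and all $y\in D\cap(X_i/R)$.

The array $y=x/R$ satisfies (3) with the sets $X_i/R$ and the vectors $g_i(k)/R$. We claim that, for all $j$ and $s$,
$$\|y_j(s)\|\le1\quad\text{and}\quad U_j(s):=R\|y_j(s)\|^2+C_{j,s}(y_j(s))\le R/4+M.$$
This holds for $s\le k_1$. Suppose it holds up to a time $k\ge k_1$. The next point to be projected has norm at most $1+G/R\le2$, so it and its projection $y^+=y_i(k+1)$ lie in $D$.

If $\|y^+\|\le\frac12$, the bound on $U_i(k+1)$ is immediate. Otherwise, use (8) with $z=0$ and $4\alpha Gt-t^2\le4\alpha G^2$. Dividing by $R$ and adding (5), we get
$$U_i(k+1)\le(\mathcal AU)_i(k)+\alpha_i(k)\big[\bar h(y^+)+2\epsilon\big]\le R/4+M.$$
In both cases $R\|y^+\|^2\le R/4+M\le R$. This proves the claim, so the run is bounded.

Next we prove optimality. Let $G$ now bound all subgradients on a ball centered at $0$ that contains the run. The projection $\Pi=P_{X^\star}$ maps this ball into itself. Let $\varphi=d(\cdot,X^\star)^2$. Use (8) with $z=\Pi v$, and note that $f_i(\Pi v)\le f_i(\Pi x^+)+Gt$. Since $6\alpha Gt-t^2\le9\alpha^2G^2$,
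$$\varphi(x^+)\le\varphi(v)-2\alpha\big(f_i(x^+)-f_i(\Pi x^+)\big)+9\alpha^2G^2.$$
The function $\varphi$ is convex and the step sizes vanish, so (7) holds with $h_i=-2(f_i-f_i\circ\Pi)$. Here $\bar h=-2(f-\min_Xf)$ is nonpositive on $X$ and negative on $X\setminus X^\star$. Lemma 6 gives *b)*. $\square$

**Remark 3.** Consensus plays no part in Theorem 1. Let every $A(k)$ be the same cyclic permutation of all $n$ agents, and let $\alpha_i(k)=1/(k+2)$. Then $(k+1)u_i(k)$ is a sum of $k$ cyclically consecutive unit vectors, so Condition 1 holds with $q=\mathbf 1/n$. Yet the agents never mix their estimates, and Condition 2 fails.

### B. Nonconvex Case

In this subsection the network is delay-free. A *field* is a set-valued map on $\mathbb R^m$ that has a closed graph and nonempty convex values, and is bounded on bounded sets. We allow $g_i(k)\in F_i(v_i(k))$ in (3) for arbitrary fields $F_i$. Examples are Clarke subdifferentials of locally Lipschitz functions and the continuous maps that define variational inequalities.

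With $F=\sum_iq_iF_i$, the centralized projected dynamics are
$$\gamma'(t)\in-F(\gamma(t))-N_X(\gamma(t)).\tag{9}$$
A solution is a locally absolutely continuous curve $\gamma:[0,\infty)\to X$ that satisfies (9) almost everywhere.

Given step sizes $\beta(k)\ge0$, let $\tau(k)=\sum_{l<k}\beta(l)$. A run *follows* (9) if, for every $T>0$,
$$\lim_{s\to\infty}\ \inf_\gamma\ \sup\big\{\|x_i(k)-\gamma(\tau(k)-\tau(s))\|:\ i\in V,\ k\ge s,\ \tau(k)\le\tau(s)+T\big\}=0,\tag{10}$$
where the infimum is over solutions. This is the asymptotic pseudotrajectory property of [21], required of all agents with the same curve.

**Theorem 2.** For a delay-free scheme, the following are equivalent.

*a)* Conditions 1 and 2 hold.

*b)* There are vanishing, non-summable step sizes $\beta(k)\ge0$ such that, for every $m$, all fields $F_i$, and all closed convex sets $X_i$ with nonempty intersection, every bounded run follows (9).

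One may take $\beta(k)=\sum_i\pi_i(k+1)\alpha_i(k)$ for any absolute probability sequence $\pi$.

*Proof:* Assume *b)*. The arrays in Condition 2 are bounded runs for $F_i\equiv[-1,1]$ and $X_i=\mathbb R$. So (10) with $k=s$ gives Condition 2.

The array $u$ is a bounded run for $F_i(x)=\{x-e_i\}$ and $X_i=\mathbb R^n$. The solutions of (9) are then $q+e^{-t}(\gamma(0)-q)$. Given $T>1$ and a large $k$, choose $s$ with $T-1\le\tau(k)-\tau(s)\le T$. Then (10) gives $\limsup_k\|u_i(k)-q\|\le\sqrt n\,e^{1-T}$. Letting $T\to\infty$ proves Condition 1.

Now assume *a)*, and define $\beta$ as in the theorem. We proceed in four steps.

*Step 1: the agents share a clock.* By Lemma 3, $\beta(k)\to0$. With $r$ as in the proof of that lemma, let $\ell(k)=\sum_i\pi_i(k)\log r_i(k)$. Concavity of the logarithm gives $\ell(k+1)\ge\ell(k)-2\beta(k)$ once all step sizes are at most $\frac12$. Since $\ell(k)\to-\infty$, the sequence $\beta$ is non-summable.

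Define local clocks by $t^s_i(s)=0$ and $t_i^s(k+1)=(\mathcal At^s)_i(k)+\alpha_i(k)$ for $k\ge s$. Then $\sum_i\pi_i(k)t_i^s(k)=\tau(k)-\tau(s)$. We claim that, for each $T$,
$$t_i^s(k)=\tau(k)-\tau(s)+o(1)\quad\text{as }s\to\infty,\tag{11}$$
uniformly over $k\ge s$ with $\tau(k)\le\tau(s)+T$.

If not, there are $\epsilon\in(0,1)$ and arbitrarily large $s$ for which the spread $\max_it_i^s(k)-\min_it_i^s(k)$ reaches $\epsilon$ in this range. Let $k'$ be the first time it does. Then $t^s\le T+2$ up to time $k'$. Define an array $y^s$ that is zero before $s$, equals $t^s$ on $[s,k']$, and afterwards obeys
$$y_i^s(k+1)=(1-\alpha_i(k))(\mathcal Ay^s)_i(k).$$
It takes values in $[0,T+2]$. It tends to zero, since after $k'$ it is dominated by a multiple of $r$.

Choose such times $s_1<k_1'<s_2<k_2'<\cdots$ so that $y^{s_1}+\dots+y^{s_p}\le\epsilon/2$ from time $s_{p+1}$ on. The sum $y=\sum_py^{s_p}$ is bounded by $T+3$ and satisfies
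$$|y_i(k+1)-(\mathcal Ay)_i(k)|\le(T+3)\alpha_i(k).$$
Its spread at each $k_p'$ is at least $\epsilon/2$. This contradicts Condition 2 and proves (11).

*Step 2: the estimates become feasible.* Fix a bounded run, and let $G$ bound the vectors $g_i(k)$. Use (1) with $z=P_Xv$, together with $\|x^+-z\|\le d(x^+,X)+\|x^+-v\|$. This gives
$$d(x^+,X)^2\le d(v,X)^2+2\alpha G\,d(x^+,X)+\alpha^2G^2.$$
Lemma 6 with $\varphi=d(\cdot,X)^2$ and $h_i=2G\,d(\cdot,X)$ yields $d(x_i(k),X)\to0$.

*Step 3: the projections act like bounded inputs.* For a unit vector $w$ and $\lambda>0$, consider the Moreau envelope
$$\psi_w(x)=\min_{z\in X}\Big\{w^Tz+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$
It is convex, and its gradient is $(x-z(x))/\lambda$ with $z(x)=P_X(x-\lambda w)$. On the convex set $\{d(\cdot,X)\le\lambda\}$, we have
$$\|\nabla\psi_w(x)\|\le2,\qquad-\lambda/2\le\psi_w(x)-w^Tx\le3\lambda/2.$$
Moreover, no local projection increases $\psi_w$. Indeed, if $x^+=P_{X_i}y$, then $z(x^+)\in X_i$, and Lemma 1 gives
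$$\psi_w(y)\ge\psi_w(x^+)+\lambda^{-1}(x^+-z(x^+))^T(y-x^+)\ge\psi_w(x^+).$$

Define the arrays $\underline y=\psi_w(x)-2\lambda$ and $\overline y=2\lambda-\psi_{-w}(x)$. By Step 2, for large $k$ they satisfy
$$w^Tx-3\lambda\le\underline y\le w^Tx\le\overline y\le w^Tx+3\lambda,$$
$$\underline y_i(k+1)\le(\mathcal A\underline y)_i(k)+2G\alpha_i(k),\qquad\overline y_i(k+1)\ge(\mathcal A\overline y)_i(k)-2G\alpha_i(k).$$
Start an array $y$ at a large time with the values $w^Tx_i$. Let $y_i(k+1)$ be the point of $[\underline y_i(k+1),\overline y_i(k+1)]$ nearest to $(\mathcal Ay)_i(k)$. Since $\underline y\le y\le\overline y$, the last two inequalities give
$$|y_i(k+1)-(\mathcal Ay)_i(k)|\le2G\alpha_i(k).$$

By Condition 2, the spread of $y$ tends to zero. Also, by induction, $y_i(k)\le\max_jy_j(s)+2Gt_i^s(k)$ for $k\ge s$ and $s$ large. Now $y$ is within $3\lambda$ of $w^Tx$, and $\lambda$ is arbitrary. Letting $w$ range over the coordinate vectors and their negatives, and using (11), we obtain
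$$\|x_i(k)-x_j(s)\|\le2G\sqrt m\,(\tau(k)-\tau(s))+o(1)\quad\text{as }s\to\infty,\tag{12}$$
uniformly over $i,j$ and $k\ge s$ with $\tau(k)\le\tau(s)+T$.

*Step 4: limit curves solve (9).* Let $s_p\to\infty$, and let $k_p(t)$ be the first $k\ge s_p$ with $\tau(k)\ge\tau(s_p)+t$. By (12) and the Arzelà–Ascoli argument, a subsequence of the functions $t\mapsto x_1(k_p(t))$ converges locally uniformly to a Lipschitz curve $\gamma$. This curve lies in $X$ by Step 2. By (12) again, the supremum in (10) for this $\gamma$ tends to zero along the subsequence. It therefore suffices to show that $\gamma$ solves (9).

Let $\gamma$ be differentiable at $t$, and put $\hat x=\gamma(t)$. Fix $z\in X$ and $\epsilon>0$, and let
$$\sigma_i=\max_{g\in F_i(\hat x)}2g^T(z-\hat x).$$
Take $\delta>0$ small and then $p$ large. For $k_p(t)\le k<k_p(t+\delta)$, both $v_i(k)$ and $x_i(k+1)$ are close to $\hat x$. Fields are upper semicontinuous, so (1) gives
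$$\|x_i(k+1)-z\|^2\le\|v_i(k)-z\|^2+\alpha_i(k)(\sigma_i+\epsilon).$$
Set $U_i(k)=\|x_i(k)-z\|^2-\sigma^T(u_i(k)-q)$. By (4) and Lemma 3, in the same range of $k$,
$$U_i(k+1)\le(\mathcal AU)_i(k)+\alpha_i(k)(q^T\sigma+2\epsilon).$$
With $s=k_p(t)$, induction gives $U_i(k)\le\max_jU_j(s)+(q^T\sigma+2\epsilon)t_i^s(k)$ up to $k=k_p(t+\delta)$. Passing to the limit with (11),
$$\|\gamma(t+\delta)-z\|^2-\|\gamma(t)-z\|^2\le(q^T\sigma+2\epsilon)\delta.$$
Divide by $\delta$, and let $\delta\to0$ and then $\epsilon\to0$. We find
$$\max_{g\in F(\hat x)}(\gamma'(t)+g)^Tw\ge0$$
for $w=z-\hat x$. By homogeneity and continuity, this holds for every $w$ in the closed cone generated by $X-\hat x$, which is the polar of $N_X(\hat x)$.

If the compact convex set $-\gamma'(t)-F(\hat x)$ did not meet $N_X(\hat x)$, strict separation would give a $w$ in this polar for which the maximum is negative. Hence (9) holds at $t$. $\square$

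We apply this to nonconvex objectives. Let
$$\Lambda=\Big\{x\in X:\ 0\in\sum_iq_i\partial f_i(x)+N_X(x)\Big\}$$
be the set of stationary points. The sum equals $\partial f(x)$ when the $f_i$ are Clarke regular, for example smooth or weakly convex.

**Theorem 3.** Let a delay-free scheme satisfy Conditions 1 and 2. Let the $f_i$ be locally Lipschitz and definable, and let the closed convex sets $X_i$ have a nonempty definable intersection. In every bounded run, the estimates reach a consensus, the values $f(x_i(k))$ converge, and every limit point lies in $\Lambda$.

*Proof:* Consensus follows from Theorem 2. For the rest we adapt the Lyapunov argument of [19], [21].

If a curve $\gamma$ in $X$ is differentiable at an interior time $t$, then $\gamma'(t)$ is orthogonal to $N_X(\gamma(t))$. With Lemma 2, this has two consequences. First, $(f\circ\gamma)'=-\|\gamma'\|^2$ almost everywhere along solutions of (9). So $f$ is nonincreasing along solutions, and is constant only along constant solutions, which lie in $\Lambda$. Second, $f$ is constant along $C^1$ curves in $\Lambda$. Since $\Lambda$ is definable, it is a finite union of connected $C^1$ manifolds, and therefore $f(\Lambda)$ is finite.

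Let $\phi(k)=f(x_1(k))$. By (12), $\phi(k+1)-\phi(k)\to0$. Suppose that $\phi$ does not converge, and choose
$$\liminf\phi<c<c'<\limsup\phi\quad\text{with }c\notin f(\Lambda).$$
There are times $s_p\le l_p$ tending to infinity such that $\phi(s_p-1)<c$, $\phi\ge c$ on $[s_p,l_p]$, and $\phi(l_p)\ge c'$. Pass to a subsequence with a limit curve $\gamma$ as in Step 4. Then $f(\gamma(0))=c$.

If $\tau(l_p)-\tau(s_p)$ has a bounded subsequence, then $f\circ\gamma$ reaches $c'$, which is impossible. Otherwise $f\circ\gamma\ge c$ on $[0,\infty)$. Then $f\circ\gamma$ is constant and $\gamma(0)\in\Lambda$, contrary to the choice of $c$.

Thus $\phi$ converges, and $f$ is constant along every limit curve. Every limit point of the run is the initial point of such a curve, so it lies in $\Lambda$. $\square$

**Remark 4.** All runs are bounded if the $X_i$ are. The cone in (9) is the normal cone of the intersection, which can be larger than the sum of the local cones. For example, the cylinders $\{(a,b,c):(a\pm1)^2+b^2\le1\}$ meet in a line. Its normal cone is a plane, while the two local normal cones sum to a line. Thus Lagrange multipliers need not exist, but Theorems 1–3 still apply.

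### C. Particular Networks

It remains to check the linear conditions for given schemes. Both results below concern delay-free networks with a common step size $\alpha_i(k)=\alpha(k)$.

For a nonempty proper subset $S\subset V$, the flow across the cut is
$$\Phi_S(k)=\sum_{i\in S,\,j\notin S}\big(a_{ij}(k)+a_{ji}(k)\big).$$
Call a finite time interval $I$ *weak* if $\sum_{k\in I}\Phi_S(k)<1$ for some $S$.

**Theorem 4.** Suppose that $q^TA(k)=q^T$ and $a_{ii}(k)\ge\zeta>0$ for all $i$ and $k$. Then Condition 1 holds if and only if
$$\alpha(k)\to0,\qquad\sum_k\alpha(k)=\infty,\qquad\lim_{s\to\infty}\ \sup_{I\subset[s,\infty)\text{ weak}}\ \sum_{k\in I}\alpha(k)=0,\tag{13}$$
where the empty interval counts as weak. In that case Condition 2 also holds.

*Proof:* Let $q_*=\min_iq_i$. Assume Condition 1. Lemma 3 gives $\alpha(k)\to0$. Since $r_i(k)=\prod_{l<k}(1-\alpha(l))\to0$, the step sizes are non-summable.

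Let $I\subset[s,\infty)$ be weak for $S$, and let $y_i(k)=\sum_{j\in S}e_j^T(u_i(k)-q)$. For $k\ge s$ we have $|y_i(k)|\le\delta_s$, where $\delta_s\to0$ is independent of $S$. By (4), the step at time $k$ increases $\min_{i\in S}y_i$ by at least
$$(q_*-\delta_s)\alpha(k)-2\delta_s\Phi_S(k).$$
Summing over $I$ gives $(q_*-\delta_s)\sum_{k\in I}\alpha(k)\le4\delta_s$. This proves (13).

For the converse we use a gap argument of the kind used for infinite flow in [22]. Let $|y|_q^2=\sum_iq_i(y_i-q^Ty)^2$. For $A=A(k)$,
$$|y|_q^2-|Ay|_q^2=\frac12\sum_{i,j,l}q_ia_{ij}a_{il}(y_j-y_l)^2\ge\zeta q_*\sum_{i,j}a_{ij}(y_i-y_j)^2.$$
Run $y(k+1)=A(k)y(k)$ over an interval that is not weak, and let $\omega>0$ be the initial spread. Initially, some set $S$ has a gap $\min_Sy-\max_{V\setminus S}y\ge\omega/n$. Each step reduces this gap by at most $\omega\Phi_S(k)$.

The gap is therefore at least $\omega/(2n)$ at each step whose preceding flow in the interval is at most $1/(2n)$. These steps carry a total flow of at least $1/(2n)$. So $|y|_q^2$, which starts at no more than $\omega^2$, falls by at least $\zeta q_*\omega^2/(8n^3)$. Thus every interval that is not weak contracts $|\cdot|_q$ by a fixed factor $\theta<1$.

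Under (13), we can partition time into consecutive intervals, each ending as soon as it ceases to be weak. Each is a weak interval followed by one more step, so its sum of step sizes $\mu_p$ tends to zero. For an array as in Condition 2, the seminorms $d_p$ at the beginnings of these intervals eventually satisfy $d_{p+1}\le\theta d_p+\mu_p$. Within the $p$th interval the seminorm is at most $d_p+\mu_p$. This proves Condition 2.

Condition 2 applies to each coordinate of $u$, so the vectors $u_i(k)$ reach a consensus. Finally,
$$\sum_iq_iu_i(k)=\Big(1-\prod_{l<k}(1-\alpha(l))\Big)q\to q,$$
which gives Condition 1. $\square$

**Remark 5.** Under the network assumptions of [1], weak intervals have bounded length. Then (13) says only that the step sizes are vanishing and non-summable. Among bounded positive common step sizes, the range proposed in [1] is therefore exactly the widest one. Theorems 2 and 3 hold throughout that range.

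**Theorem 5.** Let the $A(k)$ be i.i.d. row stochastic matrices whose mean $\bar A$ is irreducible, with $q^T\bar A=q^T$. Let $\alpha(k)=(k+2)^{-\nu}$ with $0<\nu\le1$. Then Condition 1 holds almost surely.

*Proof:* Fix $i$ and $k$. Put $\mu_k=e_i^T$ and $\mu_s=\mu_{s+1}A(s)$ for $s<k$. By (4),
$$u_i(k)^T=\sum_{s<k}w_s\mu_{s+1},\qquad w_s=\alpha(s)\prod_{s<l<k}(1-\alpha(l)).$$
The sum of the $w_s$ is at most one and tends to one as $k\to\infty$. Moreover, $w_{s-1}/w_s=((s+2)^\nu-1)/(s+1)^\nu\le1$, so $w_s$ is nondecreasing in $s$ and at most $\alpha(k-1)$.

The matrix $Z=(I-\bar A+\mathbf 1q^T)^{-1}$ exists by irreducibility and satisfies $(I-\bar A)Z=I-\mathbf 1q^T$. Hence
$$\mu_{s+1}-q^T=(\mu_{s+1}-\mu_s)Z+\mu_{s+1}(A(s)-\bar A)Z.$$
Multiply by $w_s$ and sum over $s$. By summation by parts, the first terms contribute $O(\alpha(k-1))$. Taken in decreasing order of $s$, the second terms are martingale differences of size $O(w_s)$, and $\sum_sw_s^2\le\alpha(k-1)$.

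By the Azuma–Hoeffding inequality, their sum has norm above $\epsilon$ with probability at most $2n\exp(-c\epsilon^2k^\nu)$, for a constant $c>0$. The Borel–Cantelli lemma completes the proof. $\square$

**Remark 6.** The matrices in Theorem 5 need not be balanced or have self-loops. The event of probability one does not depend on the problem, so on it all problems satisfying Assumption 1 are solved.

## V. Conclusions

For convex problems satisfying Assumption 1, a single least-squares run decides whether a network and its step sizes are adequate. Non-identical constraints impose no further requirement. For delay-free networks, one more linear condition characterizes when all bounded runs follow the centralized projected dynamics. This yields stationarity for definable nonconvex objectives without a constraint qualification. The proofs use compactness in finite dimension and give no rates. Bounding the error on a general problem in terms of the error in (4) remains open.
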